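\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sharp Rates for Inverse Reinforcement Learning of Analytic Costs without Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees in observer-based inverse reinforcement learning (IRL) rest on data-richness conditions that are usually enforced by perturbing the expert. This paper determines what can be learned without perturbation, for a known analytic control-affine system of order $n\ge2$ and an unknown cost that is analytic in the state and quadratic in the input. The expert is assumed to stabilize the origin exponentially, with closed-loop poles that meet a Diophantine condition satisfied by almost every Jacobian. An arbitrarily short exact record of almost any one demonstration then determines the equivalent solutions. Suppose that $M$ demonstrations, started independently from a bounded density, are observed for a time $T\ge1+\log M$ with error $e^{-L}$. Over costs and value functions with a known bound on a thin complex neighborhood of the operating region, the best accuracy that can be guaranteed is almost surely $e^{-\Theta(E)}$, where
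\[
E=\min\Big\{L,\ (ML)^{\frac1n},\ \big(M^{1+\gamma}T^{\gamma}L\big)^{\frac{1}{n+(n-1)\gamma}}\Big\},\qquad \gamma=\frac{\pi}{2\arcsin\zeta},
\]
and $\zeta$ is the smallest closed-loop damping ratio. The rate is attained by a projected history stack observer with infinite-dimensional weights.
\end{abstract}

\section{Introduction}
The subject of this paper is estimation of the cost functional of an \emph{expert} who can be watched but not disturbed. The expert regulates a known deterministic system using a feedback law that is optimal for an unknown cost, and a learner records the states and the inputs. Problems of this kind go back to \cite{Kalman} and are now studied as inverse reinforcement learning (IRL) \cite{Ng}. Many costs generate the same feedback law. The learner therefore seeks an \emph{equivalent solution}, that is, a cost that reproduces the feedback law on the whole operating region, including the states that were never visited.

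The history stack observer (HSO) of \cite{Self} treats IRL as a state estimation problem. Town, Morrison, and Kamalapurkar \cite{Town} show that, for linear-quadratic problems, a regularized HSO converges to an approximately equivalent solution if the recorded data meet certain span conditions. They leave open how restrictive the conditions are, and enforce them in simulation by adding twenty sinusoids to the input of the expert. A learner that watches a pilot or an animal seldom has that option. It sees a few transients that decay to an equilibrium, and such signals are not persistently exciting.

Results such as \cite{Zhang,Jin,Yu,Islam} characterize identifiability of quadratic or finitely parameterized costs through rank conditions, and results such as \cite{Cao} assume that the whole policy is known. In system identification, finite-sample guarantees for analytic features are obtained in \cite{Musavi} using random excitation. Uniqueness from one trajectory is studied for linearly parameterized models in \cite{Stanhope} and for analytic models in \cite{Scholl,Shumaylov}, with chaos as the source of richness in \cite{Shumaylov}. These results do not say how accurately a nonparametric cost can be recovered from noisy transients.

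In this paper, that accuracy is determined up to constant factors in the exponent, for analytic problems whose closed-loop poles meet a generic Diophantine condition. Theorem \ref{thm:main} gives matching upper and lower bounds jointly in the measurement error $\varepsilon=e^{-L}$, the number $M$ of randomly started demonstrations, and their duration $T\ge1+\log M$. For one demonstration observed forever, the accuracy is $\exp(-\Theta(L^{1/n}))$. For one demonstration of fixed duration, the power $1/n$ becomes $1/(2n-1)$ if the poles are real, and it decreases further with the damping ratio. Accuracy of the order of a fixed power of $\varepsilon$ is attained exactly when $M$ is at least of order $L^{n-1}$. The upper bound is achieved by an HSO. The lower bound applies to every estimator, and it holds at each expert that meets the assumptions.

The closest mathematical results are the Bernstein--Walsh inequalities of \cite{Coman,Kadyrov}, which bound a polynomial of degree $d$ by its values on one exponential curve in $\C^n$, at the price of a factor $\exp(\Theta(d^n\log d))$. They do not give stability for analytic functions, because this factor overwhelms the error $e^{-cd}$ of polynomial approximation. The analysis here starts from an interpolation determinant, a device taken from transcendence theory \cite{Laurent}. One estimate of the determinant yields both bounds. For the upper bound, the record is continued analytically to a time at which the unknown function is close to a polynomial. For the lower bound, a growth estimate in the spirit of \cite{Coppersmith} is proved for entire functions constrained at the integer combinations of the poles.

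\section{Problem Formulation}\label{sec:problem}
The expert controls the system
\[
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad n\ge2,\quad f(0)=0,
\]
so as to minimize a cost of the form $\int_0^\infty(Q(x)+u^\top Ru)\dif t$. A candidate solution is a triple $W=(V,Q,R)$, where $V$ is a candidate value function and $R\succ0$. Its feedback law and its Hamilton--Jacobi--Bellman (HJB) residual are
\[
\kappa_W=-\tfrac12R^{-1}g^\top\nabla V,\qquad
\mathcal H_W=\nabla V^\top f-\tfrac14\nabla V^\top gR^{-1}g^\top\nabla V+Q.
\]
The triple of the expert is $W^*=(V^*,Q^*,R^*)$, its feedback law is $\kappa^*$, and its closed loop is $F=f+g\kappa^*$.

\begin{assumption}\label{as:analytic}
The functions $f$, $g$, $V^*$, and $Q^*$ are real analytic on an open set $\mathcal X\ni0$, and $\K=\{x\in\mathcal X\mid V^*(x)\le v_0\}$ is compact for some $v_0>0$. Furthermore, $V^*(0)=Q^*(0)=0$ and, on $\K$, $\mathcal H_{W^*}=0$, $g\not\equiv0$, and $V^*,Q^*\ge c_0|x|^2$ for some $c_0>0$.
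\end{assumption}
Since $\nabla V^{*\top}F\le-c_0|x|^2$, the set $\K$ is positively invariant and connected, and the trajectories in $\K$ tend to the origin exponentially. Let $\lambda=(\lambda_1,\dots,\lambda_n)$ be the eigenvalues of the Hurwitz matrix $A=DF(0)$, and set
\[
\sigma=\min_j|\re\lambda_j|,\quad \Lambda=\max_j|\lambda_j|,\quad
\zeta=\min_j\frac{|\re\lambda_j|}{|\lambda_j|},\quad \phi=\arcsin\zeta,\quad\gamma=\frac{\pi}{2\phi}.
\]

\begin{assumption}\label{as:poles}
There is a $b_0>0$ such that $|\alpha\cdot\lambda|\ge e^{-b_0|\alpha|}$ for all nonzero $\alpha\in\mathbb Z^n$, where $|\alpha|=\sum_j|\alpha_j|$.
\end{assumption}
The real or the imaginary part of $\alpha\cdot\lambda$ is a nonzero integer linear form in the $n$ real parameters of the spectrum. By the Borel--Cantelli lemma, Assumption \ref{as:poles} thus holds for almost every matrix $A$.

Under Assumption \ref{as:poles}, the eigenvalues are distinct and nonresonant. The Poincar\'e theorem \cite[Section 5]{IY} states that such a stable analytic system is locally analytically conjugate to its linearization. Let $\Psi_0$ be the conjugacy. As in \cite{Lan}, the formula $\Psi_0(x(0))=e^{-At}\Psi_0(x(t))$, with $t$ large, extends $\Psi_0$ to an analytic diffeomorphism on a neighborhood of $\K$. Let $\Psi=S\Psi_0$, where the complex matrix $S$ diagonalizes $A$. Along every trajectory in $\K$,
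\begin{equation}\label{eq:modal}
\Psi_j(x(t))=e^{\lambda_jt}\Psi_j(x(0)).
\end{equation}
Let $\Omega_r$ be the open $r$-neighborhood of $\K$ in $\C^n$. Fix any $r>0$ so small that $f$, $g$, $V^*$, $Q^*$, and $\Psi$ extend to bounded holomorphic functions on $\Omega_{2r}$. Scale $S$ so that $|\Psi_j|\le1$ on $\Omega_{2r}$.

The demonstrations are the solutions $x_i(\cdot)$ of $\dot x=F(x)$ from initial states $x_i(0)\in\K$, with inputs $u_i=\kappa^*(x_i)$. For $i\le M$ and $0\le t\le T$, the learner receives $\hat x_i(t)\in\K$ and $\hat u_i(t)$ such that
\begin{equation}\label{eq:data}
|\hat x_i(t)-x_i(t)|\le\varepsilon,\qquad|\hat u_i(t)-u_i(t)|\le\varepsilon,\qquad\varepsilon=e^{-L}.
\end{equation}
The errors are otherwise arbitrary, and $T=\infty$ is allowed. The rate is $E=\min\{E_1,E_2,E_3\}$, where
\[
E_1=L,\qquad E_2=(ML)^{\frac1n},\qquad E_3=\big(M^{1+\gamma}T^\gamma L\big)^{\frac1{n+(n-1)\gamma}}.
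\]
Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, the expert, the prior class defined below, and the sequence of initial states. They never depend on $M$, $T$, $L$, polynomial degrees, or the functions being estimated.

\section{Equivalent Solutions and the History Stack Observer}
\subsection{Equivalent Solutions}
The following definition is the nonlinear counterpart of the one in \cite{Town}.
\begin{definition}
A triple $W$ is a \emph{$\varpi$-equivalent solution} if $|\kappa_W-\kappa^*|\le\varpi$ and $|\mathcal H_W|\le\varpi$ on $\K$. It is an \emph{equivalent solution} if these bounds hold with $\varpi=0$.
\end{definition}
The prior class $\W$ consists of the triples such that
\begin{itemize}
\item $V$ and $Q$ are holomorphic and bounded by $b$ on $\Omega_r$, and vanish at $0$;
\item $V$ and $Q$ are real and at least $|x|^2/b$ on $\K$;
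\item $b^{-1}I\preceq R\preceq bI$.
\end{itemize}
The constant $b$ is fixed so that $W^*$ meets these conditions with $b/2$ in place of $b$. The learner knows $f$, $g$, and $\W$, but not $\lambda$ or $\Psi$. A triple $W\in\W$ is called an \emph{admissible expert} if $\mathcal H_W=0$ on $\K$ and its closed loop leaves $\K$ positively invariant. By the standard verification argument, $\kappa_W$ is then optimal among the inputs that keep the state in $\K$ and drive it to the origin.

\subsection{The Projected History Stack Observer}
Following \cite{Self,Town}, the inverse Bellman error and the control residual error are collected in the equivalence metric
\[
\Delta(x,u,W)=\begin{bmatrix}\nabla V^\top(f+gu)+Q+u^\top Ru\\2Ru+g^\top\nabla V\end{bmatrix},
\]
which is linear in $W$. Completing the square gives
\begin{equation}\label{eq:square}
\Delta(x,\kappa^*(x),W)=\begin{bmatrix}\mathcal H_W+(\kappa^*-\kappa_W)^\top R(\kappa^*-\kappa_W)\\2R(\kappa^*-\kappa_W)\end{bmatrix}.
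\end{equation}
The history stack uses the first $M_0=\min\{M,\lceil L^{n-1}\rceil\}$ demonstrations. It stores $(\hat x_i(t),\hat u_i(t))$ at the multiples of $\varepsilon^{1/4}$ in $[0,\min\{T,\varepsilon^{-1/4}\}]$. Let $\hat\Sigma W$ be the vector of the values of $\Delta$ at the stored pairs.

Equip holomorphic $V$ and $Q$ with the norm of $L^2(\Omega_r)$, and $R$ with the Frobenius norm. Then $\W$ is a closed, bounded, convex subset of a real Hilbert space, and $\hat\Sigma$ is a bounded linear operator. The observer is the projected gradient flow
\begin{equation}\label{eq:observer}
-\frac{\dif\hat W}{\dif s}\in\hat\Sigma^*\hat\Sigma\hat W+\mathcal N(\hat W),\qquad\hat W(0)\in\W,
\end{equation}
where $\mathcal N$ is the normal cone of $\W$. It is the update law of \cite{Town} with the gain set to the identity and the scale of the cost controlled by projection. The flow has a unique solution, along which $|\hat\Sigma\hat W|$ is nonincreasing \cite[Chapter III]{Brezis}. Convexity gives $\frac{\dif}{\dif s}\|\hat W-W^*\|^2\le|\hat\Sigma W^*|^2-|\hat\Sigma\hat W|^2$, and therefore
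\begin{equation}\label{eq:flow}
|\hat\Sigma\hat W(s)|^2\le|\hat\Sigma W^*|^2+C/s.
\end{equation}
The observer thus makes the equivalence metric small along the demonstrations. The remaining question is how large the metric can be elsewhere in $\K$.

\section{Informativity of Unperturbed Demonstrations}
Let $z_i=\Psi(x_i(0))\in\C^n$, $\mu_\alpha=-\alpha\cdot\lambda$, and $\mathcal I_d=\{0,\dots,d-1\}^n$. For a polynomial $P=\sum p_\alpha z^\alpha$, let $\|P\|=\sum|p_\alpha|$. By \eqref{eq:modal},
\[
P(\Psi(x_i(t)))=P^{[i]}(t):=\sum_\alpha p_\alpha z_i^\alpha e^{-\mu_\alpha t}.
\]
The initial states are either an infinite sequence or a single state. In the second case, all statements are restricted to $M=1$.

\begin{definition}\label{def:inf}
The initial states are \emph{informative} if there is a $C$ such that the following conditions hold for all powers of two $d\ge2$ and $M\ge1$.
\begin{enumerate}
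\item[(I1)] If $d^{n-1}\ge M$ and $k=d^n/M$, then every polynomial $P$ with exponents in $\mathcal I_{d/2}$ satisfies
\[
\|P\|\le e^{Ck}\max_{i\le M,\ 0\le l<k}\Big|\sum_\alpha p_\alpha z_i^\alpha(\mu_\alpha/d)^l\Big|.
\]
\item[(I2)] If $d^{n-1}\ge2M(1+\log M)$ and $k=d^n/(2M)$, then all univariate polynomials $\Pi_1,\dots,\Pi_M$ of degree less than $k/2$ satisfy
\[
\max_{i\le M}\|\Pi_i\|\le e^{Ck}\max_{\alpha\in\mathcal I_d}\Big|\sum_{i\le M}z_i^\alpha\Pi_i(\mu_\alpha/d)\Big|.
\]
\item[(I3)] Every coordinate of $z_1,\dots,z_M$ has modulus at least $e^{-C(1+\log M)}$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (I1) says that the derivatives of the data determine a polynomial, and it is used for the upper bound. Condition (I2) is the dual statement that a shorter list of derivatives can be prescribed freely. Together with (I3), it is used for the lower bound. By Lemma \ref{lem:inf}, the conditions hold without excitation and need not be monitored.
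\end{remark}

Two classical inequalities are needed. The first is due to Gelfond and Mahler \cite{Mahler}: polynomials of degree at most $q$ in at most $n$ variables satisfy
\begin{equation}\label{eq:mahler}
\|PP'\|\ge e^{-Cq}\|P\|\|P'\|.
\end{equation}
The second is due to Brudnyi and Ganzburg \cite{BG}: a real polynomial $p$ of degree at most $q$ satisfies $\sup_{\mathcal Q}|p|\le(4n|\mathcal Q|/|\mathcal E|)^q\sup_{\mathcal E}|p|$ for every cube $\mathcal Q\subset\R^n$ and every $\mathcal E\subset\mathcal Q$ of positive measure.

Fix a cube $\mathcal Q\supset\Psi_0(\K)$ and a closed ball $\mathcal B\subset\K\setminus\{0\}$ on which $g$ does not vanish. Expansion in Chebyshev polynomials shows that $\sup_{\xi\in\mathcal Q}|P(S\xi)|\ge e^{-Cq}\|P\|$ if $\deg P\le q$. The Brudnyi--Ganzburg inequality, applied to $|P(S\xi)|^2$, then gives
\begin{equation}\label{eq:ball}
\sup_{\mathcal B}|P\circ\Psi|\ge e^{-Cq}\|P\|.
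\end{equation}

The initial states are called \emph{random} if they are independent with a common bounded density on $\K$. In that case, $\xi_i=\Psi_0(x_i(0))$ has a bounded density on $\mathcal Q$. If $p\ge0$, $p^2$ is a polynomial of degree at most $2q$, and $\deg P\le q$, then the same inequality gives, for $y\ge0$,
\begin{equation}\label{eq:small}
\Pr\Big\{p(\xi_i)<e^{-qy}\sup_{\mathcal Q}p\Big\}\le Ce^{-y},\qquad
\Pr\big\{|P(z_i)|<e^{-qy}\|P\|\big\}\le Ce^{-y}.
\end{equation}
The constants in probability estimates are deterministic.

For powers of two $d\ge2$ and $M\le d^{n-1}$, set $k=d^n/M$. Let $J_{d,M}$ be the square matrix with entries $z_i^\alpha(\mu_\alpha/d)^l$. Its rows are indexed by $i\le M$ and $0\le l<k$, and its columns by $\alpha\in\mathcal I_d$. Since $k\ge d$, factors that are polynomial in $d$ can be absorbed in $e^{Ck}$. In particular, $\|J_{d,M}\|\le e^{Ck}$.

\begin{lemma}\label{lem:det}
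For random initial states, almost surely there is a $C$ such that $|\det J_{d,M}|\ge e^{-CMk^2}$ for all such $d$ and $M$. For $M=1$, the conclusion holds whenever $z_1$ has no zero coordinate.
\end{lemma}
\begin{proof}
Laplace expansion along the $M$ blocks of rows gives
\[
\det J_{d,M}=\sum\pm\prod_{i=1}^M z_i^{\sum_{\alpha\in\mathcal S_i}\alpha}\operatorname{Van}(\mathcal S_i).
\]
The sum runs over the ordered partitions $(\mathcal S_1,\dots,\mathcal S_M)$ of $\mathcal I_d$ into sets of size $k$, and $\operatorname{Van}(\mathcal S)$ is the Vandermonde determinant of $\{\mu_\alpha/d\}_{\alpha\in\mathcal S}$.

Consider the partition into consecutive blocks in lexicographic order. No other partition produces the same monomial. Indeed, the $k$ smallest indices have a lexicographically smaller sum than any other $k$ indices, and the argument can be repeated with the remaining blocks. Denote this monomial by $\prod_iz_i^{\beta_i}$ and its coefficient by $\Theta_0$.

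Each block consists of $k/d$ full lines in the last coordinate direction. On a line, the numbers $\mu_\beta$ are equally spaced at distance $|\lambda_n|$. For a fixed $\alpha$, the $j$-th nearest of them is therefore at least $(j-1)|\lambda_n|/2$ away from $\mu_\alpha$. By Assumption \ref{as:poles}, the nearest is at least $e^{-b_0nd}$ away, unless it is $\mu_\alpha$ itself. By Stirling's formula, the product of $|\mu_\alpha-\mu_\beta|/d$ over the $\beta\ne\alpha$ on one line is at least $e^{-Cd}$. Multiplying over the $k/d$ lines and the $k$ choices of $\alpha$ gives $|\operatorname{Van}(\mathcal S_i)|^2\ge e^{-Ck^2}$. Hence $|\Theta_0|\ge e^{-CMk^2}$. If $M=1$, then the determinant equals $\Theta_0z_1^{\beta_1}$ with $|\beta_1|\le nk^2$, which proves the second claim.

For general $M$, let $\Theta_M=\det J_{d,M}$, and let $\Theta_{i-1}$ be the coefficient of $z_i^{\beta_i}$ in $\Theta_i$. Given $z_1,\dots,z_{i-1}$, the function $\Theta_i$ is a polynomial in $z_i$ of degree at most $q=ndk$ and norm at least $|\Theta_{i-1}|$. By \eqref{eq:small}, every $\Theta_i$ is almost surely nonzero, and $Y_i=q^{-1}\log^+|\Theta_{i-1}/\Theta_i|$ satisfies
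\[
\mathbb E\big[e^{Y_i/2}\mid z_1,\dots,z_{i-1}\big]\le C.
\]
Since $M\le d^{n-1}$, Markov's inequality shows that $\sum_iY_i\le Cd^{n-1}$ except with probability $e^{-d^{n-1}}$. These probabilities are summable over $(d,M)$. Almost surely, therefore, $|\Theta_M|\ge|\Theta_0|e^{-Cqd^{n-1}}\ge e^{-CMk^2}$ for all but finitely many pairs. The remaining pairs are covered by enlarging $C$.
\end{proof}

A bound on a determinant controls only the geometric mean of the singular values. The next lemma uses multiplication of polynomials to show that one small singular direction would produce many.

\begin{lemma}\label{lem:inf}
Random initial states are almost surely informative. A single initial state is informative if $z_1$ has no zero coordinate.
\end{lemma}
\begin{proof}
To prove (I1), let $P\neq0$ and let $\delta$ be the maximum on its right-hand side. The products $PP'$, where $P'$ has exponents in $\mathcal I_{d/2}$, form a space of dimension $2^{-n}Mk$. Up to signs, $J_{d,M}$ maps a polynomial to the derivatives of order $l$, at $t=0$, of its restrictions to the demonstrations, divided by $d^l$. The Leibniz rule and \eqref{eq:mahler} give
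\[
|J_{d,M}(PP')|\le e^{Ck}\delta\|P'\|\le e^{Ck}\frac{\delta}{\|P\|}\|PP'\|.
\]
Thus $2^{-n}Mk$ singular values are at most $e^{Ck}\delta/\|P\|$, and the others are at most $e^{Ck}$. Lemma \ref{lem:det} implies $\delta/\|P\|\ge e^{-Ck}$.

To prove (I2), let $k=d^n/(2M)$ and $\ell=k/d\ge1+\log M$. For $I\subset\{1,\dots,2M\}$ and $\xi\in\R^n$, take the $k$ rows $((S\xi)^\alpha(\mu_\alpha/d)^l)_\alpha$ and project them onto the orthogonal complement of the blocks of $J_{d,2M}$ indexed by $I$. Let $v_I(\xi)$ be the product of the $k$ singular values of the result. It does not increase when $I$ is enlarged, and $v_I^2$ is a polynomial of degree at most $2ndk$. Moreover,
\[
|\det J_{d,2M}|=\prod_{j=1}^{2M}v_{\{1,\dots,j-1\}}(\xi_j),
\]
and each factor is at most $e^{Ck^2}$. By Lemma \ref{lem:det}, some factor with $j>M$ is at least $e^{-Ck^2}$.

Fix $i\le M$ and let $I=\{1,\dots,M\}\setminus\{i\}$. The preceding paragraph shows that $\sup_{\mathcal Q}v_I\ge e^{-Ck^2}$. Since $v_I$ is independent of $\xi_i$, \eqref{eq:small} gives $v_I(\xi_i)\ge e^{-3nk^2}\sup_{\mathcal Q}v_I$ except with probability $Ce^{-3\ell}$. These probabilities are summable over $M$, $i\le M$, and the integers $\ell\ge1+\log M$. Also, $v_I(\xi_i)>0$ because $J_{d,2M}$ is invertible. Almost surely, one constant $C$ therefore gives
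\begin{equation}\label{eq:vol}
v_I(\xi_i)\ge e^{-Ck^2}\quad\text{for all such }d,\ M,\text{ and }i.
\end{equation}
For a single initial state, $I$ is empty, and \eqref{eq:vol} follows from the bound on $\det J_{d,1}$, because the other $k$ rows of that matrix have norm at most $e^{Ck}$.

Let $\delta$ be the maximum on the right-hand side of (I2), and suppose that $\Pi_i\ne0$. A polynomial $\Pi$ of degree less than $k$ defines the combination $(z_j^\alpha\Pi(\mu_\alpha/d))_\alpha$ of the rows of block $j$. If $\deg\Pi'<k/2$, then the combinations defined by $\Pi'\Pi_j$, $j\le M$, add up to a vector of norm at most $e^{Ck}\delta\|\Pi'\|$. Only the term $j=i$ survives the projection. By \eqref{eq:mahler}, $k/2$ of the singular values in $v_I(\xi_i)$ are at most $e^{Ck}\delta/\|\Pi_i\|$. Condition (I2) follows from \eqref{eq:vol}.

Finally, by \eqref{eq:small}, a coordinate of $z_i$ has modulus below $i^{-2}$ with probability at most $Ci^{-2}$. The Borel--Cantelli lemma gives (I3).
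\end{proof}

\section{Optimal Convergence to Equivalent Solutions}
Assumptions \ref{as:analytic} and \ref{as:poles} are in force throughout this section. The first theorem shows that an analytic function that is small along the demonstrations is small on all of $\K$.

\begin{theorem}\label{thm:upper}
Let the initial states be informative, and let $M\ge1$, $T\in[1,\infty]$, and $L>0$. If $h$ is holomorphic with $|h|\le1$ on $\Omega_{r/2}$, and $|h(x_i(t))|\le e^{-L}$ for $i\le M$ and $0\le t\le T$, then $\sup_\K|h|\le Ce^{-cE}$.
\end{theorem}
\begin{proof}
Assume that $h\not\equiv0$ and let $D=\max\{1,-\log\sup_\K|h|\}$. It suffices to show that $D\ge cE$.

\emph{Step 1: a Taylor coefficient that is not too small.} Using the local inverse of $\Psi$, the function $H=h\circ\Psi^{-1}=\sum H_\alpha z^\alpha$ is holomorphic and bounded by $1$ on a polydisc of fixed radius $\rho\le1$. Hence $|H_\alpha|\le\rho^{-|\alpha|}$. The three-ball inequality, applied along chains of balls in $\Omega_{r/2}$, shows that $\sup|H|\ge e^{-CD}$ on the polydisc of radius $\rho/2$. For a large constant $C_1$, the terms with $|\alpha|>C_1D$ contribute less than half of this value. Consequently, some $\alpha^0$ satisfies
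\[
|\alpha^0|\le C_1D,\qquad|H_{\alpha^0}|\ge e^{-C_1D}.
\]

\emph{Step 2: a lower bound at a late complex time.} Choose $t_*\ge1$ so that all trajectories in $\K$ lie in the image of this polydisc for $t\ge t_*$, and so that $e^{-\sigma t_*}<\rho$. Since $\re(\lambda_jw)\le0$ for $|\arg w|\le\phi$, the function $h_i(t)=h(x_i(t))$ extends to the sector $\mathcal U=\{|\arg(w-t_*)|<\phi\}$, where
\[
h_i(w)=\sum_\alpha H_\alpha z_i^\alpha e^{-\mu_\alpha w},\qquad|h_i(w)|\le1.
\]
Let $d$ be the least power of two that is at least $B_1D$. Let $M'$ be the largest power of two that is at most $\min\{M,d^{n-1}\}$. Set $\ell=d^{n-1}/M'$, $k=\ell d$, and $\tau=B_2\ell$. The large constants $B_1$ and $B_2$ are selected below. Define
\[
P=\sum_{\alpha\in\mathcal I_{d/2}}H_\alpha e^{-\mu_\alpha\tau}z^\alpha.
\]
For $B_1$ large, $\alpha^0\in\mathcal I_{d/2}$ and $\|P\|\ge e^{-C_1D(1+\Lambda\tau)}\ge e^{-\sigma\tau d/32}$. Since $l!\le k^l$ for $l<k$, the Cauchy estimates bound the maximum in (I1) by $\max_{i\le M'}\sup_{|w|\le\ell}|P^{[i]}(w)|$. For $B_2$ large, this quantity is therefore at least
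\[
e^{-C\ell d}\|P\|\ge e^{-\sigma\tau d/16}.
\]
The terms omitted from $P$ have $|\alpha|\ge d/2$. For $|w|\le\ell$ and $B_2$ large,
\[
|h_i(\tau+w)-P^{[i]}(w)|\le\sum_{|\alpha|\ge d/2}\big(e^{-\sigma\tau/2}/\rho\big)^{|\alpha|}\le2^ne^{-\sigma\tau d/8}.
\]
Hence there are $i\le M$ and $w_0$ such that
\begin{equation}\label{eq:late}
|w_0-\tau|\le\tau/B_2,\qquad|h_i(w_0)|\ge e^{-C\ell D}.
\end{equation}

\emph{Step 3: continuation of the record.} The two-constants theorem \cite[Section 4.3]{Ransford} states that if a holomorphic function is bounded by $1$ on a domain and by $\delta$ on part of the boundary, then it is bounded by $\delta^\omega$, where $\omega$ is the harmonic measure of that part.

Take $B_2\ge2t_*$ and set $T_1=\min\{\tau,\max\{T,2t_*\}\}$. The complex-time flow of $F$ extends $h_i$, with the bound $1$, to a fixed neighborhood of $[0,2t_*]$. The two-constants theorem, applied in that neighborhood slit along $[0,1]$, and the hypothesis together give $|h_i|\le e^{-cL}$ on $[0,T_1]$.

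The map $\xi=((w-t_*)/(T_1-t_*))^\gamma$ sends $\mathcal U$ onto the right half-plane and $(t_*,T_1]$ onto $(0,1]$. For $B_2$ large, the image $\xi_0$ of $w_0$ satisfies
\[
|\arg\xi_0|\le\pi/4,\qquad4^{-\gamma}\le|\xi_0|\le(4\tau/T_1)^\gamma.
\]
The map $\sqrt{\xi^2-1}$ opens the slit $(0,1]$ into a fixed segment of the imaginary axis. The harmonic measure of the slit at $\xi_0$ is thus at least $c/|\xi_0|$, with the value $1$ if $\xi_0$ lies on the slit. It follows that $\log|h_i(w_0)|\le-cL/(1+(\tau/T)^\gamma)$.

Combining this bound with \eqref{eq:late}, $\ell\le C(1+D^{n-1}/M)$, and $T\ge1$ yields
\[
L\le C\ell D\big(1+(\ell/T)^\gamma\big)\le C\Big(D+\frac{D^n}{M}+\frac{D^{n+(n-1)\gamma}}{M^{1+\gamma}T^\gamma}\Big).
\]
One of the three terms is at least $cL$, and so $D\ge cE$.
\end{proof}

The converse of Theorem \ref{thm:upper} requires the following growth estimate.

\begin{lemma}\label{lem:growth}
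Let the initial states be informative. There are constants $\eta\in(0,1)$ and $C$ with the following property. Let $M$ and $d_0$ be powers of two, set $\ell_0=d_0^{n-1}/(2M)$ and $k_0=\ell_0d_0$, and suppose that
\begin{equation}\label{eq:range}
1+\log M\le T\le\eta\ell_0,\qquad0<L\le\eta k_0(\ell_0/T)^\gamma.
\end{equation}
If entire functions $\Phi_1,\dots,\Phi_M$ satisfy
\begin{equation}\label{eq:dual}
|\Phi_i(\mu)|\le e^{L+T|\mu|}\ \ (\mu\in\C),\qquad\Big|\sum_{i\le M}z_i^\alpha\Phi_i(\mu_\alpha)\Big|\le1\ \ (\alpha\in\mathbb Z_{\ge0}^n),
\end{equation}
then $|\Phi_i(\mu)|\le e^{C(k_0+\ell_0|\mu|)}$ for all $i$ and $\mu$.
\end{lemma}
\begin{proof}
Let $\Phi=\max_i|\Phi_i|$. Since the spectrum is symmetric under conjugation, the convex cone generated by $-\lambda_1,\dots,-\lambda_n$ is the closed sector $\Gamma=\{|\arg\mu|\le\pi/2-\phi\}$.

\emph{Step 1: a local estimate on $\Gamma$.} There is a $B\ge1$, independent of $\eta$, such that
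\begin{equation}\label{eq:local}
\Phi(\mu)\le e^{Bk}+e^{-k}\sup_{|\mu'-\mu|\le Bd}\Phi(\mu')
\end{equation}
whenever $d\ge d_0$ is a power of two, $k=d^n/(2M)$, $\mu\in\Gamma$, and $T|\mu|\le k$.

To see this, write $\mu$ as a nonnegative combination of the $-\lambda_j$ and round the coefficients down. The result is a $\beta\in\mathbb Z^n_{\ge0}$ with $|\mu-\mu_\beta|\le n\Lambda$ and $|\beta|\le|\mu|/\sigma$. By (I3) and \eqref{eq:range}, $e^{-Ck}\le|z_i^\beta|\le1$ and $M\le e^k$.

Let $Y$ be the supremum in \eqref{eq:local}, and let $\Pi_i$ be the Taylor polynomial of degree less than $k/2$ of $\xi\mapsto z_i^\beta\Phi_i(\mu_\beta+d\xi)$. If $B\ge4n\Lambda$, then the remainder is at most $\delta=2Y(2n\Lambda/B)^{k/2}$ for $|\xi|\le n\Lambda$. The second condition in \eqref{eq:dual}, at the indices $\alpha+\beta$ with $\alpha\in\mathcal I_d$, bounds the maximum on the right of (I2) by $1+M\delta$. Hence $\|\Pi_i\|\le e^{Ck}(1+\delta)$. Evaluation at $\xi=(\mu-\mu_\beta)/d$ gives $\Phi(\mu)\le e^{Ck}(1+\delta)$, with $C$ independent of $B$. A large $B$ then yields \eqref{eq:local}.

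\emph{Step 2: a barrier.} Let $a=\gamma/(1+\gamma)=\pi/(\pi+2\phi)$. Define $\chi(\theta)=\cos(a(\pi-|\theta|))$ for $\pi/2-\phi\le|\theta|\le\pi$, and $\chi(\theta)=0$ for $|\theta|\le\pi/2-\phi$. The function $\chi$ is nonnegative and Lipschitz on the circle, and $\cos\theta>0$ wherever $\chi$ vanishes. There are thus positive constants $B_1$ and $B_2$ such that
\[
B_1\cos\theta+B_2\chi(\theta)\ge2^nB\quad\text{for all }\theta.
\]
Define
\[
G(\mu)=B_1T\re\mu+B_2\max\big\{L^{1-a}(T|\mu|)^a,\ T|\mu|\big\}\chi(\arg\mu).
\]
Then $G(0)=0$ and $G(\mu)\ge2^nBT|\mu|$. In particular, $G\ge L+T|\mu|\ge\log\Phi$ for $|\mu|\ge L/T$. On $\{|\mu|<L/T\}\setminus\Gamma$, the function $G$ is a linear combination of $\re\mu$ and $\re((-\mu)^a)$, so it is harmonic.

By homogeneity, $|\mu|^a\chi$ is $a$-H\"older and $|\mu|\chi$ is Lipschitz. With $\varrho=|\mu-\mu'|$, \eqref{eq:range} and the identity $\gamma(1-a)=a$ give
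\begin{equation}\label{eq:osc}
|G(\mu)-G(\mu')|\le C\big(L^{1-a}(T\varrho)^a+T\varrho\big)\le C\eta^{1-a}\ell_0(d_0+\varrho).
\end{equation}
Fix $\eta$ so small that the right-hand side is at most $\ell_0d/2$ whenever $d\ge d_0$ and $\varrho\le Bd$.

\emph{Step 3: the maximum principle.} Let $X=\sup(\log\Phi-G)$, and suppose that $X>0$. Since $\log\Phi$ is subharmonic, the supremum is attained at some $\mu_*\in\Gamma$. Let $d\ge d_0$ be the least power of two for which $k=d^n/(2M)\ge T|\mu_*|$. Then $\ell_0d\le k\le k_0+2^nT|\mu_*|$. By \eqref{eq:local} and \eqref{eq:osc},
\[
e^{X+G(\mu_*)}\le e^{Bk}+e^{-k/2}e^{X+G(\mu_*)}.
\]
Therefore $X\le Bk+1-G(\mu_*)\le Bk_0+1$. This bound also holds if $X\le0$. The lemma follows from \eqref{eq:osc} with $\mu'=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let the initial states be informative, and let $M\ge1$, $T\in[1+\log M,\infty]$, and $L\ge1$. There is a holomorphic $h$ with $|h|\le1$ on $\Omega_{2r}$ such that $|h(x_i(t))|\le e^{-L}$ for $i\le M$ and $0\le t\le T$, and $\sup_{\mathcal B}|h|\ge e^{-CE}$.
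\end{theorem}
\begin{proof}
Rounding $M$ up to a power of two and doubling $T$ changes $E$ by a bounded factor, so $M$ may be taken to be a power of two. The constant function $h=e^{-L}$ gives the bound with $E_1$ in place of $E$.

The other two constructions use the following observation. If $D$ and $K$ are positive integers with $MK<D^n$, then there is a polynomial $P$ with exponents in $\mathcal I_D$ such that
\begin{equation}\label{eq:moments}
\|P\|=1,\qquad\sum_\alpha p_\alpha z_i^\alpha\mu_\alpha^l=0\quad(i\le M,\ 0\le l<K).
\end{equation}

For $E_2$, take $K=\lceil e^2n\Lambda L/\sigma\rceil$ and $D=\lceil(2MK)^{1/n}\rceil\le CE_2$. Let $t_1=K/(e^2n\Lambda D)$. For $0\le t\le t_1$, Taylor's formula gives
\[
|P^{[i]}(t)|\le(n\Lambda Dt)^K/K!\le e^{-K}\le e^{-L}.
\]
For $t\ge t_1$, \eqref{eq:modal} gives $|\Psi_1(x_i(t))|^D\le e^{-\sigma Dt_1}\le e^{-L}$. The function $h=\Psi_1^D\,(P\circ\Psi)$ is thus at most $e^{-L}$ along the demonstrations for all time, and $\sup_{\mathcal B}|h|\ge e^{-CE_2}$ by \eqref{eq:ball}.

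It remains to treat the case $E_3<E_2$, in which $T$ is finite. Since $E_3$ is a weighted geometric mean of $E_2$ and $(MT)^{1/(n-1)}$, it follows that $(MT)^{1/(n-1)}<E_3$. The least power of two $d_0$ that satisfies \eqref{eq:range} is therefore at most $CE_3$. For a large integer constant $B$, take $P$ as in \eqref{eq:moments} with
\[
D=Bd_0,\qquad K=D^n/(2M)=B^nk_0.
\]

For a polynomial $H$ of any degree, let $\mathcal TH=(H^{[1]},\dots,H^{[M]})\in C([0,T];\C^M)$, with the maximum norm. The set
\[
\mathcal C=\big\{\mathcal TH+\psi\ \big|\ \|H\|\le1,\ \|\psi\|_\infty\le e^{-L}\big\}
\]
is a convex, balanced neighborhood of zero. A linear functional $\nu$ bounded by $1$ on $\mathcal C$ is represented by complex measures $\nu_i$ on $[0,T]$ of total variation at most $e^L$. Their Laplace transforms $\Phi_i(\mu)=\int e^{-\mu t}\dif\nu_i(t)$ satisfy \eqref{eq:dual}, where the second condition is obtained by taking $H=z^\alpha$.

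By \eqref{eq:moments}, the terms of degree less than $K$ in the Taylor series of $\Phi_i$ contribute nothing to $\nu(\mathcal TP)=\sum_{i,\alpha}p_\alpha z_i^\alpha\Phi_i(\mu_\alpha)$. Lemma \ref{lem:growth} and the Cauchy estimates on $|\mu|\le2n\Lambda D$ give
\[
|\nu(\mathcal TP)|\le M2^{1-K}e^{C(1+B)k_0}\le e^{-K/2}
\]
for $B$ large, because $M\le e^{k_0}$ and $n\ge2$. By the Hahn--Banach theorem, $\mathcal TP\in2e^{-K/2}\mathcal C$. That is, there is a polynomial $H$ such that
\[
\|H\|\le2e^{-K/2},\qquad\|\mathcal T(P-H)\|_\infty\le e^{-L}.
\]
Set $h=\frac12(P-H)\circ\Psi$. Since $K/D\ge B^{n-1}$, \eqref{eq:ball} shows that, for $B$ large,
\[
\sup_{\mathcal B}|h|\ge\tfrac12e^{-CD}-e^{-K/2}\ge e^{-CE_3}.\qedhere
\]
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} lead to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:analytic} and \ref{as:poles} hold, let $r$ and $\W$ be as above, and let the initial states be independent with a common bounded density on $\K$. Almost surely, there are $c,C>0$ such that the following statements hold for all $M\ge1$, $T\in[1,\infty]$, and $\varepsilon=e^{-L}$ with $L\ge1$.
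\begin{enumerate}
\item[(a)] For all measurements that satisfy \eqref{eq:data} and all $s\ge1/\varepsilon$, the estimate $\hat W(s)$ generated by \eqref{eq:observer} is a $Ce^{-cE}$-equivalent solution.
\item[(b)] If $T\ge1+\log M$, then there is an admissible expert $W'$ with
\[
\sup_\K|\kappa_{W'}-\kappa^*|\ge e^{-CE}
\]
whose states and inputs, from the same $M$ initial states, stay within $\varepsilon$ of those of $W^*$ up to time $T$. Consequently, no estimator can guarantee a $\varpi$-equivalent solution for both experts if $\varpi<\frac12e^{-CE}$.
\end{enumerate}
For $M=1$, the conclusions hold for every $x_1(0)\in\K$ outside the null set $\{\Psi_1\cdots\Psi_n=0\}$, with constants that depend on $x_1(0)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:inf}, the initial states may be assumed to be informative.

To prove (a), note that the history stack contains at most $CL^{n-1}\varepsilon^{-1/2}$ pairs, and that $|\Delta(\hat x,\hat u,W^*)|\le C\varepsilon$ at each of them. By \eqref{eq:flow}, $|\hat\Sigma\hat W(s)|\le C\varepsilon^{1/2}$ for $s\ge1/\varepsilon$. Every pair $(x_i(t),u_i(t))$ with $i\le M_0$ and $t\le T$ lies within $C\varepsilon^{1/4}$ of a stored pair. For $t>\varepsilon^{-1/4}$, this follows from exponential convergence to the origin.

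The components of $\Delta(x,\kappa^*(x),\hat W(s))$ are holomorphic and uniformly bounded on $\Omega_{r/2}$. By the preceding paragraph, they are at most $C\varepsilon^{1/4}$ along the first $M_0$ demonstrations. Replacing $M$ by $M_0$ does not change $E$, because $E=L$ when $M\ge L^{n-1}$. Replacing $L$ by $L/4$ reduces $E$ by a factor of at most $4$. Theorem \ref{thm:upper} thus bounds the components by $Ce^{-cE}$ on $\K$. Statement (a) follows from \eqref{eq:square} and the bounds on $R$.

To prove (b), take $h$ from Theorem \ref{thm:lower} and define
\[
U_0(x)=h(x)\overline{h(\bar x)}\,(x^\top x)^2,\qquad U_j(x)=(e_j^\top x)U_0(x),\quad1\le j\le n,
\]
where $e_j$ is the $j$-th basis vector. These functions are holomorphic and uniformly bounded on $\Omega_{2r}$, and real on $\K$. Their gradients are at most $C\varepsilon$ along the demonstrations. Since
\[
g^\top\nabla U_j-(e_j^\top x)g^\top\nabla U_0=U_0\,g^\top e_j,
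\]
and $|x|^4\|g(x)\|$ is bounded below on $\mathcal B$, some $j\in\{0,\dots,n\}$ satisfies $\sup_{\mathcal B}|g^\top\nabla U_j|\ge e^{-CE}$.

Let $U=\delta U_j$, where $\delta>0$ is a small constant, and define $W'=(V^*+U,Q',R^*)$ by
\[
Q'=Q^*-\nabla U^\top F+\tfrac14\nabla U^\top g(R^*)^{-1}g^\top\nabla U.
\]
Substitution shows that $\mathcal H_{W'}=0$ and $\kappa_{W'}=\kappa^*-\frac12(R^*)^{-1}g^\top\nabla U$, which gives the required separation. The changes in $V^*$ and $Q^*$ are at most $C\delta$ on $\Omega_r$ and at most $C\delta|x|^2$ on $\K$. Hence $W'\in\W$ for small $\delta$. The new closed loop $F'$ satisfies $\nabla V^{*\top}F'\le-c_0|x|^2/2$, so $W'$ is admissible and its trajectories decay exponentially, uniformly in $h$.

Let $\varphi'_t$ be the flow of $F'$. Since $U$ vanishes to fourth order at the origin, $\|DF'-A\|\le Ce^{-ct}$ along its trajectories. Gronwall's inequality then gives $\|D\varphi'_t\|\le Ce^{-ct}$ on $\K$. For $t\le T$,
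\[
|x_i(t)-\varphi'_t(x_i(0))|=\Big|\int_0^tD\varphi'_{t-\tau}(x_i(\tau))\,(F-F')(x_i(\tau))\dif\tau\Big|\le C\delta\varepsilon.
\]
The inputs also differ by at most $C\delta\varepsilon$. For $C\delta\le1$, the exact demonstrations of $W^*$ are valid measurements of both experts. No feedback law is within less than $\frac12e^{-CE}$ of both $\kappa^*$ and $\kappa_{W'}$, which proves (b).
\end{proof}

\begin{corollary}\label{cor:exact}
Let Assumptions \ref{as:analytic} and \ref{as:poles} hold, and let $\Psi(x_1(0))$ have no zero coordinate. A triple $W$ with $V$ and $Q$ analytic near $\K$ is an equivalent solution if and only if $\Delta(x_1(t),u_1(t),W)=0$ on some time interval of positive length.
\end{corollary}
\begin{proof}
Necessity follows from \eqref{eq:square}. Conversely, the metric is analytic in $t$, so it vanishes for all $t\ge0$. Decrease $r$ if necessary, apply Theorem \ref{thm:upper} to its rescaled components with $L\to\infty$, and use \eqref{eq:square}.
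\end{proof}

\begin{remark}
Corollary \ref{cor:exact} can also be deduced from uniqueness of expansions in exponentials. Either argument shows that linearly independent analytic features remain independent along any arc of the demonstration. In particular, for exact state measurements, the conditions in \cite{Town} on the spans of $x(t_j)$ and $x(t_j)x(t_j)^\top$ are met at suitable sampling times without a probing signal.
\end{remark}

\begin{remark}\label{rem:res}
Assumption \ref{as:poles} cannot simply be omitted. Suppose that $F$ is linear and diagonalizable and that $\mu_\alpha=\mu_\beta$ for distinct $\alpha,\beta\in\mathbb Z_{\ge0}^n$. For almost all initial states, $P=\prod_{i\le M}(z_i^\beta z^\alpha-z_i^\alpha z^\beta)$ is a nonzero polynomial that vanishes along all $M$ demonstrations. With $h$ a multiple of $P\circ\Psi$, the construction in the proof of Theorem \ref{thm:main}(b) gives an expert with a different feedback law and identical demonstrations.
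\end{remark}

\section{Example and Discussion}
\subsection{The double integrator}
Consider $\ddot y=u$ with the running cost $y^2+q\dot y^2+u^2$, where the learner does not know that the state penalty is quadratic. The optimal feedback is $u=-y-\sqrt{2+q}\,\dot y$. The table lists the best accuracy obtainable from one generic demonstration.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
$q$&Poles&Fixed $T$&$T=\infty$\\\hline
$1$&$(-\sqrt3\pm\mathrm i)/2$&$\exp(-\Theta(L^{2/7}))$&$\exp(-\Theta(L^{1/2}))$\\
$7$&$(-3\pm\sqrt5)/2$&$\exp(-\Theta(L^{1/3}))$&$\exp(-\Theta(L^{1/2}))$\\
$17/4$&$-1/2,\ -2$&not identifiable&not identifiable\\\hline
\end{tabular}
\end{center}
In the first row, $\gamma=3/2$, and Assumption \ref{as:poles} holds because the poles generate a lattice. In the second row, $\gamma=1$, and the assumption holds because $\alpha\cdot\lambda$ is a nonzero quadratic integer whose conjugate is $O(|\alpha|)$. The third row follows from Remark \ref{rem:res}.

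\subsection{Discussion}
The three terms in $E$ describe three regimes. With at least $L^{n-1}$ demonstrations, the error is a power of the measurement error. With fewer demonstrations of long duration, only the product $ML$ matters, so doubling the number of demonstrations is worth as much as doubling the number of correct digits. Observation beyond $T=L^{1-1/n}M^{-1/n}$ does not increase $E$. Below that duration, the missing part of the transient must be inferred by analytic continuation, and the damping ratio sets the price.

The constants in Theorem \ref{thm:main} are not explicit, and no claim is made about the computational cost of \eqref{eq:observer}. For $1\le T<1+\log M$, the lower bound is established only with $T$ replaced by $1+\log M$. Analyticity is essential, since a smooth value function can be modified away from the demonstrations without changing them.

\section{Conclusion}
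In this paper, the accuracy with which an equivalent solution can be learned from unperturbed demonstrations is determined, up to constants in the exponent, for analytic problems with Diophantine closed-loop poles, random initial states, and durations $T\ge1+\log M$. For such problems, excitation is not needed for identifiability, and a projected HSO attains the optimal rate. The cost of doing without excitation appears in the sensitivity to measurement error, which is governed by the order of the system, the damping of the expert, and the number and the duration of the demonstrations. Rates for resonant poles and efficient finite-dimensional implementations of the observer remain open.

\end{document}
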